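# Convergence rates of the non-monotone proximal gradient method for $L^0$ and integer control problems under a second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the non-monotone proximal gradient method for $\min f(x)+\frac\alpha2\|x\|^2+\int_\Omega h(x)\,d\omega$ in $L^2(\Omega)$, where $\alpha>0$ and $\nabla f$ is completely continuous. For the $L^0$-cost, Kanzow and Wachsmuth proved convergence of subsequences. We obtain rates for the whole sequence. We assume a bounded initial guess, finitely many trial step-sizes, and gradients that are continuous functions. At one weak limit point, the Hessian of $f$ must have a continuous kernel and satisfy a second-order condition on a cone of measures. Then the squared error is $O(1/k)$, and this order is sharp. Convergence is linear if the step-sizes eventually obey the usual stability bound. Under corresponding assumptions and a non-resonance condition on the step-size, bounded sequences of integer-valued iterates become constant after finitely many steps. The conditions on $f$ hold for tracking problems with the Poisson equation in dimension at most three, for every desired state.

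## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be open and bounded, $X:=L^2(\Omega)$, and $\alpha>0$. This paper concerns the problem

$$\min_{x\in X}\ \phi(x):=f(x)+g(x),\qquad g(x):=\int_\Omega h(x(\omega))+\frac\alpha2|x(\omega)|^2\,d\omega. \tag{1}$$

The function $f$ is smooth and need not be convex. The integrand $h$ is either the $L^0$-cost, given by $|0|_0=0$ and $|x|_0=1$ for $x\ne0$, or the indicator function $I_{\mathbb Z}$ of the integers. From an iterate $x_k$, the proximal gradient method moves to a solution of

$$\min_{x\in X}\ \langle\nabla f(x_k),x-x_k\rangle+\frac1{2\gamma}\|x-x_k\|^2+g(x). \tag{2}$$

The step-size $\gamma=\gamma_k$ comes from the non-monotone line-search of Zhang and Hager [17], in the form given by De Marchi [6]. A fixed point of the step (2) is called *$\gamma$-stationary*.

Our starting point is the main theorem of Kanzow and Wachsmuth [10, Theorem 3], which builds on Wachsmuth's analysis of the monotone method [15]. It treats $h=|\cdot|_0$ with $\nabla f$ completely continuous from $L^2(\Omega)$ to $L^q(\Omega)$, $q>2$. If $x_k\rightharpoonup x^*$ and $\gamma_k\to\gamma>0$ along a subsequence, then this subsequence converges in $L^r(\Omega)$ for $r<2$, and $x^*$ is $\gamma$-stationary. For $h=I_{\mathbb Z}$, the iterates are known to converge in $L^1(\Omega)$ [10, 14]. These results give no rate.

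The usual routes to a rate are not available for (1). In sequence spaces, hard thresholding identifies the support after finitely many steps [2, 12]. For the Lebesgue measure the support can change forever. The rates in [7, 9] need the Kurdyka–Łojasiewicz inequality, which fails for (1) even if $f$ is convex and quadratic (Remark 3). The rates of Azmi and Bernreuther [1] need a convex $g$. So do the fast rates for conditional gradient methods [11], which in the bang-bang case rest on a bound for the measure of the set where the adjoint state is close to a switching value. The algorithm in [16] produces minimizing sequences for linear-quadratic $L^0$-problems, but it is a different method.

We prove the following results.

- **$L^0$-cost (Theorem 1).** The conclusion of [10, Theorem 3] holds with $q=r=2$, and $\gamma>0$ is automatic. This is a modest refinement, and the main part of the theorem is quantitative. Suppose that $x_0$ is bounded, that the trial step-sizes come from a finite set, and that a smoothing assumption and a second-order condition hold at $x^*$. Then $\|x_k-x^*\|^2=O(1/k)$ for the whole sequence. Under a stability bound on the step-sizes, convergence is linear.
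- **Integer-valued controls (Theorem 2).** Under assumptions of the same kind and a non-resonance condition, a bounded sequence of iterates reaches its limit in finitely many steps.
- **Poisson equation (Corollary 1).** For $d\le3$ and Lipschitz domains, the conditions on $f$ hold for all desired states and all $\alpha>0$.
- **Sharpness (Section 4).** The order $1/k$ is attained. Without the second-order condition, or with infinitely many trial step-sizes, convergence can be arbitrarily slow.

Nothing is assumed about the measure of level sets of the adjoint state. To our knowledge, these are the first rates for the iterates of this method applied to (1). We make no claim about $L^p$-costs with $p\in(0,1)$ or about global optimality of the limit.

The proofs rest on one observation. A point of $\Omega$ that switches late did not cross its switching threshold earlier. Hence the error in $\nabla f$ has a known sign, up to a residual, wherever late switches accumulate. Together with the second-order condition, this bounds the measure of *all future* switches by the present residual. Measures have been used as directions in second-order conditions for bang-bang problems [4, 5], and we borrow this idea. Second-order conditions for local optimality in $L^0$-problems can be found in [3].

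## 2 The non-monotone proximal gradient method and an error bound

We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $X$, $L^1(\Omega)$, $L^\infty(\Omega)$. The subspace of functions vanishing outside a set $S$ is $L^2(S)$. Integrable functions are identified with measures on $\bar\Omega$. Positive constants $c,C$ may change from line to line but do not depend on $k$.

**Assumption 1** The function $f:X\to\mathbb R$ is Fréchet differentiable, and $\phi$ is bounded from below. The gradient $\nabla f:X\to X$ is locally Lipschitz continuous and completely continuous, that is, it maps weakly convergent sequences to strongly convergent ones.

For problem (1), this is Assumptions 1 and 2 of [10]. We consider the algorithm of [10] without its termination test.

**Algorithm 1** Choose $\tau,\sigma,p\in(0,1)$, $0<\gamma_{\min}<\gamma_{\max}$, and $x_0\in\operatorname{dom}g$. Put $\Phi_0:=\phi(x_0)$. For $k=0,1,\dots$:

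1. Pick a trial step-size $\gamma_{k,0}\in[\gamma_{\min},\gamma_{\max}]$.
2. For $\gamma=\gamma_{k,0},\tau\gamma_{k,0},\tau^2\gamma_{k,0},\dots$, compute a solution $x$ of (2), until $\phi(x)\le\Phi_k-\frac{\sigma}{2\gamma}\|x-x_k\|^2$.
3. Put $x_{k+1}:=x$, $\gamma_k:=\gamma$, and $\Phi_{k+1}:=(1-p)\Phi_k+p\,\phi(x_{k+1})$.

By induction, $\phi(x_k)\le\Phi_k\le\Phi_0$. We use the notation

$$F(x):=f(x)+\tfrac\alpha2\|x\|^2,\qquad w(x):=-\alpha^{-1}\nabla f(x),\qquad w_k:=w(x_k),\qquad d_k:=x_{k+1}-x_k,$$

so that $\nabla F(x)=\alpha(x-w(x))$. For a limit point $x^*$ we put $w^*:=w(x^*)$. Further, let

$$\kappa(\gamma):=\frac{\alpha\gamma}{1+\alpha\gamma},\qquad s(\gamma):=\sqrt{\frac{2\kappa(\gamma)}\alpha},\qquad b(\gamma):=\frac{s(\gamma)}{\kappa(\gamma)},\qquad \ell(\gamma):=\frac1{2\kappa(\gamma)}.$$

The functions $\kappa$ and $s$ are strictly increasing, while $b$ and $\ell$ are strictly decreasing. Moreover, $s<b$ and $\ell>\frac12$. A subscript $k$ denotes the value at $\gamma_k$. A bar denotes the value at

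$$\bar\gamma:=\limsup_{k\to\infty}\gamma_k .$$

Problem (2) is solved pointwise [10, Section 3]. Completing the square shows that $x_{k+1}(\omega)$ minimizes $\frac{\alpha}{2\kappa_k}(x-z_k(\omega))^2+h(x)$, where

$$z_k:=(1-\kappa_k)x_k+\kappa_kw_k .$$

For $h=I_{\mathbb Z}$, it is therefore an integer nearest to $z_k(\omega)$. For $h=|\cdot|_0$, almost everywhere

$$\text{either}\quad x_{k+1}=z_k,\ \ |z_k|\ge s_k,\qquad\text{or}\quad x_{k+1}=0,\ \ |z_k|\le s_k. \tag{3}$$

The same description applies to all trial points in step 2.

**Lemma 1** *Let Assumption 1 hold.*

1. *A solution $x=x_k+e$ of (2) is accepted if $f(x_k+e)-f(x_k)-\langle\nabla f(x_k),e\rangle\le\frac{1-\sigma}{2\gamma}\|e\|^2$.*
2. *Every point of $X$ has a neighborhood $U$ and a constant $c>0$ such that step 2 ends with $\gamma_k\ge c$ whenever $x_k\in U$.*

*Proof* Comparison with $x_k$ in (2) gives $\langle\nabla f(x_k),e\rangle+\frac1{2\gamma}\|e\|^2+g(x)\le g(x_k)$. Together with $\phi(x_k)\le\Phi_k$, this proves the first claim.

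For both choices of $h$, the pointwise description yields $|e|\le2\alpha\gamma|x_k-w_k|+\sqrt{2\gamma}$. Let $\nabla f$ be Lipschitz continuous on a ball, and let $U$ be the concentric ball of half the radius. For small $\gamma$, uniformly in $x_k\in U$, the point $x_k+e$ lies in the larger ball and the condition of the first claim holds. □

In particular, Algorithm 1 generates an infinite sequence. We quote the next result from [10, Lemmas 2 and 3].

**Lemma 2** *Let Assumption 1 hold. Then $\sum_k\gamma_k^{-1}\|d_k\|^2<\infty$ and $d_k\to0$. If $x_k\rightharpoonup_Kx^*$ along an infinite set $K\subset\mathbb N$, then $\gamma_k^{-1}\|d_k\|\to_K0$.*

For the rates we need two more assumptions. The first refers to a point $x^*\in X$.

**Assumption 2** The map $\nabla f$ is completely continuous from $X$ to $C(\bar\Omega)$. There is a symmetric kernel $a\in C(\bar\Omega\times\bar\Omega)$ such that the operator $(A\mu)(\omega):=\int a(\omega,\cdot)\,d\mu$ has the following property. For every $\epsilon>0$,

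$$\|\nabla f(x)-\nabla f(y)-A(x-y)\|_\infty\le\epsilon\|x-y\|_1$$

holds for all $x,y$ in some neighborhood of $x^*$ in $X$.

**Assumption 3** We have $x_0\in L^\infty(\Omega)$, and the set $\{\gamma_{k,0}:k\ge0\}$ is finite.

If Assumption 3 holds and $\inf_k\gamma_k>0$, then $(\gamma_k)$ takes finitely many values. In that case $\gamma_k\le\bar\gamma$ for large $k$, and $\gamma_k=\bar\gamma$ infinitely often. We call a step with $\gamma_k=\bar\gamma$ *long*.

**Definition 1** Let $S\subset\Omega$ be measurable, and let $\Gamma^+,\Gamma^-\subset\bar\Omega$ be disjoint compact sets. The *second-order condition* holds for $(S,\Gamma^+,\Gamma^-)$ if

$$Q(v,\mu):=\alpha\|v\|^2+\int_{\bar\Omega}A(v+\mu)\,d(v+\mu)>0$$

for all $(v,\mu)\ne(0,0)$ with $v\in L^2(S)$ and $\mu=\mu^+-\mu^-$, where $\mu^\pm$ are finite non-negative measures supported in $\Gamma^\pm$.

The following error bound is our main tool.

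**Lemma 3** *Let $x_k\to x^*$ in $X$. Let Assumption 2 hold at $x^*$, and let the second-order condition hold for $(S,\Gamma^+,\Gamma^-)$. Suppose that for $k\ge N$*

$$x_k-x^*=G_k+\chi_k(w_k-w^*)+\mu_k, \tag{4}$$

*where $G_k,\mu_k\in L^1(\Omega)$, and $\chi_k$ are characteristic functions converging to $\chi_S$ in $L^1(\Omega)$. Let $Z_k^\pm\subset\bar\Omega$ be the supports of the positive and negative parts $\mu_k^\pm$ of the measure $\mu_k$. Suppose that these sets decrease with $k$, and that $Z^\pm:=\bigcap_{k\ge N}Z_k^\pm\subset\Gamma^\pm$.*

*Let $\delta_k\ge0$ be the smallest number such that $\pm(w_k-w^*)\ge-\delta_k$ on $Z^\pm$. Then, for all large $k$,*

$$E_k:=\|w_k-w^*\|_\infty+\|\mu_k\|_1\le C\big(\|G_k\|_1+\min(\delta_k,\|\mu_k\|_1)\big).$$

*Proof* If the claim fails, there is a subsequence with $E_k>0$ and

$$\big(\|G_k\|_1+\min(\delta_k,\|\mu_k\|_1)\big)/E_k\to0. \tag{5}$$

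Put $e_k:=(x_k-x^*)/E_k$ and $y_k:=(w_k-w^*)/E_k$. By (4), $(e_k)$ is bounded in $L^1(\Omega)$. Hence $(Ae_k)$ is bounded and equicontinuous, and $\|\alpha y_k+Ae_k\|_\infty\to0$ by Assumption 2.

Along a further subsequence, $y_k\to y$ in $C(\bar\Omega)$, and $\mu_k^\pm/E_k$ converge weakly-$*$ to non-negative measures $\mu^\pm$. These are supported in every $Z_k^\pm$, and thus in $Z^\pm$. As $\bar\Omega$ is compact, no mass is lost:

$$\|y\|_\infty+\mu^+(\bar\Omega)+\mu^-(\bar\Omega)=1. \tag{6}$$

Let $v:=\chi_Sy$ and $\mu:=\mu^+-\mu^-$. By (4) and (5), $e_k$ converges weakly-$*$ to $v+\mu$. Therefore $A(v+\mu)=-\alpha y$, and

$$Q(v,\mu)=\alpha\|v\|^2-\alpha\int_\Omega yv\,d\omega-\alpha\int y\,d\mu=-\alpha\int y\,d\mu .$$

If $\mu\ne0$, then $\|\mu_k\|_1/E_k$ has a positive limit. In this case (5) gives $\delta_k/E_k\to0$, so $\pm y\ge0$ on $Z^\pm$. Thus $Q(v,\mu)\le0$ whether or not $\mu$ vanishes.

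The second-order condition now forces $v=0$ and $\mu=0$. It follows that $y=0$. Since $\Gamma^+\cap\Gamma^-=\emptyset$, also $\mu^\pm=0$. This contradicts (6). □

*Remark 1* The finiteness in Assumption 3 holds for a constant trial step-size. It also holds for the rule $\gamma_{k+1,0}=\operatorname{proj}_{[\gamma_{\min},\gamma_{\max}]}(\gamma_k/\tau)$ of [10, (14)], whose values are integer powers of $\tau$ times $\gamma_{0,0}$, $\gamma_{\min}$, or $\gamma_{\max}$. Barzilai–Borwein step-sizes are covered if they are rounded to a fixed finite grid.

## 3 Application to non-smooth control costs

### 3.1 $L^0$-cost

Let $h=|\cdot|_0$. We write $S_k:=\{x_k\ne0\}$, $\chi_k:=\chi_{S_k}$, and $m_k:=|S_k\triangle S_{k+1}|$. Relations between measurable subsets of $\Omega$ are understood up to null sets.

**Theorem 1** *Let Assumption 1 hold. Let $(x_k)$ be generated by Algorithm 1, and let $x_k\rightharpoonup_Kx^*$.*

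1. *We have $x_k\to_Kx^*$ in $L^2(\Omega)$ and $\liminf_{k\in K}\gamma_k>0$. The point $x^*$ is $\gamma$-stationary for every accumulation point $\gamma$ of $(\gamma_k)_{k\in K}$.*

*Suppose in addition that Assumption 2 holds at $x^*$, that Assumption 3 holds, and that the second-order condition holds for*

$$S:=\{x^*\ne0\},\qquad\Gamma^+:=\{w^*=\bar s\}\cup\{w^*=-\bar b\},\qquad\Gamma^-:=\{w^*=-\bar s\}\cup\{w^*=\bar b\}.$$

2. *The whole sequence converges to $x^*$, and for all $k\ge1$*
$$\mathrm{err}_k:=\|x_k-x^*\|^2+|S_k\triangle S|+|\phi(x_k)-\phi(x^*)|\le\frac Ck .$$
3. *Let $\Lambda:=\sup\{\langle Av,v\rangle:v\in L^2(S),\ \|v\|\le1\}$. If $\bar\gamma(\Lambda-\alpha)<2$, then $\mathrm{err}_k\le C\theta^k$ for some $\theta\in(0,1)$.*

The constants depend on the sequence and are not explicit. The step-size condition in part 3 is met if $\bar\gamma\le2/L$, where $L$ is a Lipschitz constant of $\nabla f$ near $x^*$. This includes the fixed step-sizes $\gamma<1/L$ of [15].

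We first prove part 1. The idea that changes of the support have summable measure is due to [15].

*Proof (of Theorem 1, part 1)* On $S_{k+1}\setminus S_k$, (3) gives $\gamma_k^{-1}|d_k|^2\ge2/(1+\alpha\gamma_{\max})$. Hence $\sum_k|S_{k+1}\setminus S_k|<\infty$ by Lemma 2. Since $m_k=2|S_{k+1}\setminus S_k|+|S_k|-|S_{k+1}|$, we get $\sum_km_k<\infty$. So $\chi_k$ converges in $L^1(\Omega)$ and almost everywhere to a characteristic function $\chi$, which does not depend on $K$.

We can rewrite $x_{k+1}=\chi_{k+1}z_k$ as

$$x_{k+1}=\chi_{k+1}\Big(w_k-\frac{d_k}{\alpha\gamma_k}\Big). \tag{7}$$

By Lemma 2 and complete continuity, the bracket converges to $w^*$ in $X$ along $K$. By dominated convergence, $x_{k+1}\to_K\chi w^*$ in $X$. As $d_k\to0$, we obtain $x_k\to_Kx^*=\chi w^*$. Lemma 1 then gives $\liminf_{k\in K}\gamma_k>0$.

Finally, take a subsequence along which $\gamma_k\to\gamma$ and $x_k,w_k$ converge almost everywhere. From (3) we get $|w^*|\ge s(\gamma)$ where $\chi=1$, and $|w^*|\le b(\gamma)$ where $\chi=0$. Hence $x^*$ is $\gamma$-stationary, and $\chi$ is the characteristic function of $\{x^*\ne0\}$. □

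For the rest of this subsection, all hypotheses of part 2 are in force.

**Lemma 4** *There are $\nu>0$ and a closed ball $B$ around $x^*$ such that $\nabla F$ is Lipschitz continuous on $B$, and $F$ is $\nu$-strongly convex on $B\cap L^2(S)$ and on $B\cap L^2(S_k)$ for all large $k$. Moreover, $x_k\to x^*$ in $X$.*

*Proof* The operator $A$ is compact and self-adjoint on $X$. So the second-order condition gives $Q(v,0)\ge3\nu\|v\|^2$ on $L^2(S)$ for some $\nu\in(0,\alpha/3]$. Since $\chi_kA\chi_k\to\chi A\chi$ in the Hilbert–Schmidt norm, $Q(v,0)\ge2\nu\|v\|^2$ on $L^2(S_k)$ for large $k$. The first claim now follows from Assumption 2 if the radius $\delta$ of $B$ is small.

By the proof of part 1, every weak limit point $\tilde x$ is a strong limit point, lies in $L^2(S)$, and satisfies $\chi\nabla F(\tilde x)=0$. By strong convexity, $x^*$ is the only such point in $B$.

We conclude with a classical argument, cf. [13]. If $x_k\not\to x^*$, then $d_k\to0$ implies that infinitely many iterates satisfy $\epsilon/2\le\|x_k-x^*\|\le\epsilon$ for some $\epsilon\in(0,\delta)$. They have a weak limit point. It is a strong limit point, so it satisfies the same inequalities. This is a contradiction. □

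Consequently, $w_k\to w^*$ uniformly, and $\inf_k\gamma_k>0$ by Lemma 1. Put

$$\rho:=1-\inf_k\kappa_k\in(0,1),\qquad M:=1+\|x_0\|_\infty+\sup_k\|w_k\|_\infty .$$

By (3), $\|x_k\|_\infty\le M$ and $\|z_k\|_\infty\le M$. Next we locate the late changes of the support.

**Lemma 5** *For every sufficiently small $\eta>0$ there is $N$ such that the following holds for $k\ge N$. We have $\|w_k-w^*\|_\infty\le\eta$ and*

$$\big||w^*|-\bar s\big|\le2\eta\ \text{ on }S_k\setminus S_{k+1},\qquad\big||w^*|-\bar b\big|\le2\eta\ \text{ on }S_{k+1}\setminus S_k .$$

*If $m_k>0$, then step $k$ is long.*

*Proof* Take $\eta$ so small that $4\eta<\min(\bar s,\bar b-\bar s)$, and that $s_k<\bar s-4\eta$ and $b_k>\bar b+4\eta$ whenever $\gamma_k<\bar\gamma$. Choose $n_0$ such that $\gamma_k\le\bar\gamma$ and $\|w_k-w^*\|_\infty\le\eta$ for $k\ge n_0$. Choose a long step $n_1>n_0$ with $2M\rho^{n_1-n_0}\le\eta$, and put $N:=n_1+1$.

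We argue at a fixed point $\omega$, which we omit from the notation. By symmetry we may assume $w^*\ge0$. If $x_{n_0},\dots,x_k$ are all non-zero, then $z_k$ is a convex combination of $x_{n_0},w_{n_0},\dots,w_k$, in which $x_{n_0}$ has weight at most $\rho^{k-n_0}$. Hence

$$k\ge n_1,\quad x_{n_0},\dots,x_k\ne0\qquad\Longrightarrow\qquad|z_k-w^*|\le2\eta. \tag{8}$$

*Case 1: $w^*<\bar b-\eta$.* Then $|w_k|<b_k$ for $k\ge n_0$, so $\omega$ does not enter the support at any such step. If it leaves the support at a step $k\ge N$, then (8) applies to both $n_1$ and $k$. With (3) we get $\bar s-2\eta\le w^*\le s_k+2\eta$. So step $k$ is long, and $|w^*-\bar s|\le2\eta$.

*Case 2: $w^*\ge\bar b-\eta$.* Then $w_k>\bar s$ for $k\ge n_0$. Once $x_k\ge\bar s$ for some $k\ge n_0$, (3) shows that all later values exceed $\bar s$, so no further switch occurs.

If $x_{n_0},\dots,x_{n_1}\ne0$, then (8) gives $x_N\ge\bar b-3\eta>\bar s$. Otherwise $x_l=0$ for some $l\in[n_0,n_1]$, and $x_k\ge0$ for all $k\ge l$. There are then two possibilities.

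- If $w^*>\bar b+\eta$, then $z_{n_1}\ge\bar\kappa w_{n_1}>\bar s$. Again $x_N>\bar s$.
- If $|w^*-\bar b|\le\eta$, consider the first step $k\ge l$, if any, at which $\omega$ enters the support. It satisfies $b_k\le w_k\le\bar b+2\eta$, so it is long. Then $x_{k+1}\ge\bar s$, and this is the last switch. □

We fix one pair $(\eta,N)$ as in this proof. The two ranges of $|w^*|$ in Lemma 5 are disjoint, so almost every point switches at most once from step $N$ on. Thus the sets $S_k\setminus S$ and $S\setminus S_k$ decrease for $k\ge N$, and

$$r_k:=|S_k\triangle S|=r_{k+1}+m_k. \tag{9}$$

Define continuous functions $u_k$ by $u_0:=0$ and $u_{k+1}:=(1-\kappa_k)u_k+\kappa_kw_k$. They satisfy $\|u_k\|_\infty\le M$. We introduce the residuals

$$G_k:=\chi_k(x_k-w_k),\qquad R_k:=u_k-w_k,\qquad\beta_k:=\|G_k\|_1+\|R_k\|_\infty+\rho^k .$$

From the definitions and (3),

$$d_k=-\kappa_kG_k+(\chi_{k+1}-\chi_k)z_k,\qquad R_{k+1}=(1-\kappa_k)R_k-(w_{k+1}-w_k). \tag{10}$$

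**Lemma 6** *For all large $k$,*

$$\|w_k-w^*\|_\infty+\|x_k-x^*\|_1\le C(\beta_k+r_k). \tag{11}$$

*If in addition step $k$ is long, then $r_k\le C\beta_k$.*

*Proof* The decomposition (4) holds with $\mu_k:=(\chi_k-\chi)w^*$. For $k\ge N$, the supports $Z_k^\pm$ decrease, and $\frac{\bar s}2r_k\le\|\mu_k\|_1\le Mr_k$. Since Lemma 5 holds for arbitrarily small $\eta$ and $w^*$ is continuous, $Z^\pm\subset\Gamma^\pm$. Hence Lemma 3 applies and gives (11). For the second claim, it suffices to show that

$$\delta_k\le\|R_k\|_\infty+2M\rho^{k-N}\qquad\text{for long steps }k\ge N. \tag{12}$$

Let $\omega\in Z^+\cup Z^-$. Every neighborhood of $\omega$ meets $S_{k+1}\triangle S$ in a set of positive measure.

Suppose $|w^*(\omega)|=\bar b$. By Lemma 5, the points of $S_{k+1}\triangle S$ near $\omega$ belong to $S\setminus S_{k+1}$. There $x_k=x_{k+1}=0$, so $|w_k|\le\bar b$ by (3). By continuity, $|w_k(\omega)|\le|w^*(\omega)|$.

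Suppose $|w^*(\omega)|=\bar s$. Now the nearby points of $S_{k+1}\triangle S$ belong to $S_{k+1}\setminus S$, and hence to $S_N,\dots,S_{k+1}$. At these points, $x_i$ and $u_i$ obey the same recursion for $N\le i\le k$, and $|x_{k+1}|\ge\bar s$. Thus $|u_{k+1}|\ge\bar s-2M\rho^{k-N}$. Using $u_{k+1}-w_k=(1-\kappa_k)R_k$ and continuity, we find

$$|w_k(\omega)|\ge|w^*(\omega)|-\|R_k\|_\infty-2M\rho^{k-N}.$$

Here $w_k(\omega)$ and $w^*(\omega)$ have the same sign, because $\eta<\bar s$.

By the definition of $\Gamma^\pm$, the two cases give (12). □

Long steps may be rare. The next lemma shows that this does not affect the rate.

**Lemma 7** *Let $j\in\{1,2\}$ and $\theta_0\in(0,1)$. Let $\Theta_k>0$ satisfy*

$$\beta_k^j\le C\Theta_k,\qquad\Theta_{k+1}\le\theta_0\Theta_k+C_0m_k \tag{13}$$

*for large $k$. Then $\Theta_k+r_k$ decays geometrically if $j=1$, and is $O(1/k)$ if $j=2$.*

*Proof* Let $k$ be large. If $r_k>0$, let $n\ge k$ be the first index with $m_n>0$. Step $n$ is long by Lemma 5. By (9), (13), and Lemma 6,

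$$r_k^j=r_n^j\le C\Theta_n\le C\Theta_k .$$

The resulting bound is trivial if $r_k=0$. Next, $V_k:=\Theta_k+C_0r_k$ satisfies

$$V_{k+1}\le V_k-(1-\theta_0)\Theta_k. \tag{14}$$

In particular $(\Theta_k)$ is bounded, so $V_k^j\le C\Theta_k$. Hence $V_{k+1}\le V_k-cV_k^j$. For $j=1$ this is the claim. For $j=2$ it gives $V_{k+1}^{-1}\ge V_k^{-1}+c$. □

*Proof (of Theorem 1, parts 2 and 3)* Throughout, $k$ is large. The function $\nabla F(x^*)\,(x_k-x^*)$ is uniformly bounded and vanishes outside $S_k\setminus S$. Taylor expansion of $F$ therefore gives

$$\mathrm{err}_k\le C\big(\|x_k-x^*\|^2+r_k\big). \tag{15}$$

*Part 2.* Let $\hat x_k$ minimize $F$ on $B\cap L^2(S_k)$. Note that $\alpha G_k=\chi_k\nabla F(x_k)\to0$ in $X$. By strong convexity,

$$0\ge F(\hat x_k)-F(x_k)\ge\alpha\langle G_k,\hat x_k-x_k\rangle+\tfrac\nu2\|\hat x_k-x_k\|^2 .$$

Hence $\hat x_k\to x^*$, so $\hat x_k$ lies in the interior of $B$. It follows that $\hat x_k=\chi_kw(\hat x_k)$. In particular, $\hat x_k$ and $\nabla F(\hat x_k)$ are bounded in $L^\infty(\Omega)$. Moreover,

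$$c\|G_k\|^2\le F(x_k)-F(\hat x_k)\le C\|G_k\|^2. \tag{16}$$

The upper bound follows from the previous display. The lower bound follows from $F(x_k)-F(\hat x_k)\ge\frac\nu2\|x_k-\hat x_k\|^2$ and $\alpha G_k=\chi_k(\nabla F(x_k)-\nabla F(\hat x_k))$.

Put $\psi_k:=F(\hat x_k)+|S_k|$ and $\Delta_k:=\Phi_k-\psi_k$. Then $\Delta_k\ge c\|G_k\|^2$ by (16). The function $\chi_k\hat x_{k+1}$ converges to $x^*$, so it lies in $B\cap L^2(S_k)$. It differs from $\hat x_{k+1}$ by a uniformly bounded function supported in a set of measure at most $m_k$. Taylor expansion at $\hat x_{k+1}$ gives $F(\hat x_k)\le F(\chi_k\hat x_{k+1})\le F(\hat x_{k+1})+Cm_k$, and thus

$$\psi_k-\psi_{k+1}\le Cm_k. \tag{17}$$

By (7), $G_{k+1}=\chi_{k+1}\big(w_k-w_{k+1}-d_k/(\alpha\gamma_k)\big)$, so $\|G_{k+1}\|\le C\|d_k\|$. Steps 2 and 3 of the algorithm give

$$\Phi_k-\Phi_{k+1}\ge c\|d_k\|^2,\qquad\Phi_{k+1}-\phi(x_{k+1})=\tfrac{1-p}p(\Phi_k-\Phi_{k+1}).$$

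Combining these facts with (16) and (17), we obtain

$$\Delta_{k+1}\le C_1(\Phi_k-\Phi_{k+1})\le C_1(\Delta_k-\Delta_{k+1})+Cm_k .$$

Hence $\Delta_{k+1}\le\theta_1\Delta_k+Cm_k$ with $\theta_1:=C_1/(1+C_1)<1$.

By (10) and Assumption 2, $\|R_{k+1}\|_\infty\le\rho\|R_k\|_\infty+C(\|G_k\|_1+m_k)$. Squaring and using Young's inequality gives

$$\|R_{k+1}\|_\infty^2\le\rho\|R_k\|_\infty^2+C_2(\Delta_k+m_k).$$

Therefore

$$\Theta_k:=\Delta_k+\frac{1-\theta_1}{2C_2}\|R_k\|_\infty^2+\rho^{2k}$$

satisfies (13) with $j=2$. By (4), (11), and Lemma 7,

$$\|x_k-x^*\|^2+r_k\le C\big(\|G_k\|^2+\|w_k-w^*\|_\infty^2+r_k\big)\le C(\Theta_k+r_k)\le C/k .$$

Part 2 follows from (15).

*Part 3.* Put $t_k:=\chi_k(x_k-u_k)$, so that $G_k=\chi_kR_k+t_k$. Since $t_{k+1}=(1-\kappa_k)\chi_{k+1}(x_k-u_k)$,

$$\|t_{k+1}\|_1\le\rho\|t_k\|_1+2Mm_k. \tag{18}$$

By (10), $\|d_k+\kappa_k\chi R_k\|_1\le r_k\|R_k\|_\infty+\|t_k\|_1+Mm_k$. Inserting Assumption 2 into the second identity in (10), we get

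$$R_{k+1}=(1-\kappa_k)R_k-\frac{\kappa_k}\alpha A(\chi R_k)+\xi_k,\qquad\|\xi_k\|_\infty\le\epsilon_k\|R_k\|_\infty+C(\|t_k\|_1+m_k),$$

where $\epsilon_k\to0$.

On $L^2(S)$, the operator $\alpha I+\chi A$ is self-adjoint with spectrum in $[\nu,\alpha+\Lambda]$. The condition $\bar\gamma(\Lambda-\alpha)<2$ is equivalent to $\bar\kappa(\alpha+\Lambda)<2\alpha$. As $1-\rho\le\kappa_k\le\bar\kappa$, the operators $I-\frac{\kappa_k}\alpha(\alpha I+\chi A)$ on $L^2(S)$ have norm at most some $\theta_2<1$. Thus

$$\|\chi R_{k+1}\|\le\theta_2\|\chi R_k\|+C\|\xi_k\|_\infty,\qquad\|R_{k+1}\|_\infty\le\rho\|R_k\|_\infty+C_3\|\chi R_k\|+\|\xi_k\|_\infty .$$

Let $W_k:=\|\chi R_k\|+\frac{1-\theta_2}{2C_3}\|R_k\|_\infty$. Because $\epsilon_k\to0$, there is $\theta_3<1$ with

$$W_{k+1}\le\theta_3W_k+C_4(\|t_k\|_1+m_k).$$

In view of (18), $\Theta_k:=W_k+\frac{2C_4}{1-\rho}\|t_k\|_1+\rho^k$ satisfies (13) with $j=1$. By Lemma 7 and (11), $r_k$ and $\|x_k-x^*\|_1$ decay geometrically. Since $\|x_k-x^*\|^2\le2M\|x_k-x^*\|_1$, the claim follows from (15). □

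*Remark 2* In the setting of part 2, (10) gives $\|d_k\|^2\le C(\Theta_k+m_k)$. Summing with the help of (9) and (14) yields $\sum_{i\ge k}\|d_i\|^2\le C/k$. Hence $\min_{k\le i\le2k}\|d_i\|\le C/k$. The termination test $\|\nabla f(x_k)-\nabla f(x_{k+1})+\gamma_k^{-1}d_k\|\le\epsilon$ of [6, 10] is therefore met within $O(1/\epsilon)$ iterations. Square summability alone gives the order $1/\epsilon^2$.

### 3.2 Integer-valued controls

Let $h=I_{\mathbb Z}$. Here $\|d_k\|_1\le\|d_k\|^2$, so the iterates converge in $L^1(\Omega)$ by Lemma 2; this is [10, Lemma 10]. They are bounded in $X$ if $f$ is bounded from below.

**Theorem 2** *Let Assumptions 1 and 3 hold. Let the iterates $(x_k)$ be bounded in $X$, and let Assumption 2 hold at their $L^1$-limit $x^*$. Then $\bar\gamma>0$. Suppose further that $1/(\alpha\bar\gamma)\notin\mathbb N$, and that the second-order condition holds for*

$$S:=\emptyset,\qquad\Gamma^\pm:=\{w^*\pm\bar\ell\in\mathbb Z\}.$$

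*Then $x_k=x^*$ for all large $k$, and $x^*$ is $\bar\gamma$-stationary.*

The sets $\Gamma^\pm$ are disjoint, because $2\bar\ell=1+1/(\alpha\bar\gamma)$ is not an integer.

*Proof* Rounding has the following pointwise consequences. The value $x_k$ changes if $|w_k-x_k|>\ell_k$, and it does not change if $|w_k-x_k|<\ell_k$. A change is directed towards $w_k$ and passes $w_k$ by at most $\frac12$.

We have $x_k\rightharpoonup x^*$, so $w_k\to w^*$ uniformly. By the properties above, $(x_k)$ is bounded in $L^\infty(\Omega)$. Hence $x_k\to x^*$ in $X$, and $\inf_k\gamma_k>0$ by Lemma 1.

Take $\eta>0$ so small that $2\eta<\min(1,\bar\ell-\frac12)$, and that $\ell_k>\bar\ell+2\eta$ whenever $\gamma_k<\bar\gamma$. Consider only indices beyond which $\gamma_k\le\bar\gamma$ and $\|w_k-w^*\|_\infty\le\eta$. Wherever $d_k\ne0$, we have

$$|x_k-w^*|\ge\bar\ell-\eta,\qquad|x_{k+1}-w^*|\le\max\big(|x_k-w^*|-1,\ \tfrac12+\eta\big). \tag{19}$$

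In particular, $|x_k-w^*|$ is non-increasing in $k$. A long step changes every value with $|x_k-w^*|>\bar\ell+\eta$. Since the iterates are uniformly bounded, there is $N$ with $\|x_k-w^*\|_\infty\le\bar\ell+\eta$ for $k\ge N$.

By (19), a change at a step $k\ge N$ leads to $|x_{k+1}-w^*|<\bar\ell-\eta$. So it is the last change at that point. With $\mu_k:=x_k-x^*$, the sets $\{\pm\mu_k>0\}$ therefore decrease for $k\ge N$, and

$$|x_k-(w^*\pm\bar\ell)|\le\eta\qquad\text{on }\{\pm\mu_k>0\}. \tag{20}$$

Since $\eta$ can be taken arbitrarily small, $Z^\pm\subset\Gamma^\pm$. Thus Lemma 3 applies with $G_k=0$ and $\chi_k=0$.

Let $k\ge N$ be a long step, and let $\omega\in Z^+$. Put $n:=w^*(\omega)+\bar\ell\in\mathbb Z$. Every neighborhood of $\omega$ meets $\{\mu_{k+1}>0\}$ in a set of positive measure. If the neighborhood is small, then (20) gives $x_k=x_{k+1}=n$ on that set, and so $w_k\ge n-\bar\ell$ there. By continuity, $w_k(\omega)\ge w^*(\omega)$. In the same way, $w_k\le w^*$ on $Z^-$.

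Hence $\delta_k=0$, and Lemma 3 gives $\mu_k=0$ for every sufficiently late long step. As the sets $\{\mu_k\ne0\}$ decrease, $x_k=x^*$ from then on. Later long steps leave $x^*$ fixed, so it is $\bar\gamma$-stationary. □

### 3.3 Control of the Poisson equation

Let $d\le3$, let $\Omega$ be a bounded Lipschitz domain, and let $y_d\in L^2(\Omega)$. Denote by $Tx\in H_0^1(\Omega)$ the weak solution of $-\Delta y=x$, and by $\lambda_1$ the first Dirichlet eigenvalue. We take

$$f(x):=\tfrac12\|Tx-y_d\|^2,$$

which is the functional used in the experiments of [10].

**Corollary 1** *Let $f$ be as above, let $\alpha>0$, and let Assumption 3 hold.*

1. *For $h=|\cdot|_0$, the iterates converge to a $\bar\gamma$-stationary point with $\mathrm{err}_k=O(1/k)$. If $\bar\gamma(\lambda_1^{-2}-\alpha)<2$, then $\mathrm{err}_k$ decays geometrically.*
2. *For $h=I_{\mathbb Z}$, the iterates are eventually constant if $1/(\alpha\bar\gamma)\notin\mathbb N$.*

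*Proof* The operator $T$ is self-adjoint on $X$. It maps $X$ boundedly into a space of Hölder continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$ [8, Theorems 8.16 and 8.29]. Hence $(Tx)(\omega)=\langle T_\omega,x\rangle$ with a continuous map $\omega\mapsto T_\omega\in X$.

Since $\nabla f(x)=T(Tx-y_d)$, Assumptions 1 and 2 hold with $a(\omega,\omega')=\langle T_\omega,T_{\omega'}\rangle$, and $\Lambda\le\lambda_1^{-2}$. The iterates are bounded in $X$ because $f\ge0$. As $w^*=0$ on $\partial\Omega$, the sets $\Gamma^\pm$ of both theorems lie in $\Omega$. Finally,

$$Q(v,\mu)=\alpha\|v\|^2+\Big\|\int T_\omega\,d(v+\mu)(\omega)\Big\|^2 .$$

If this vanishes, then $v=0$ and $\int T_\omega\,d\mu=0$. Testing with $-\Delta\varphi$ gives $\int\varphi\,d\mu=0$ for all $\varphi\in C_c^\infty(\Omega)$, so $\mu=0$. Thus the second-order condition holds, and Theorems 1 and 2 apply. □

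## 4 Examples

We show that the hypotheses and the rate in Theorem 1 are needed, using one family of convex quadratic functions $f$. Let $\Omega=(-1,1)$, $h=|\cdot|_0$, $\alpha=1$, $\sigma=\frac12$, $\gamma_{\min}=\frac1{40}$, and $\gamma_{\max}=1$. Let $w^*:\bar\Omega\to[\frac12,\frac32]$ be continuous and strictly increasing with $w^*(0)=1$. For a constant $a\ge0$, put

$$x^*:=\chi_{(0,1)}w^*,\qquad f(x):=\frac a2\Big(\int_\Omega(x-x^*)\,d\omega\Big)^2-\langle w^*,x\rangle .$$

Then $w(x^*)=w^*$, and Assumptions 1 and 2 hold with the constant kernel $a$. In all examples $\bar\gamma=1$, so $\bar s=1$, $\bar b=2$, $\Gamma^+=\{0\}$, and $\Gamma^-=\emptyset$. The second-order condition holds if and only if $a>0$.

The iterates will have the form $x_k=\chi_{(-r_k,1)}(w^*+y_k)$ with $y_k\in\mathbb R$. Put $\lambda(r):=1+a(1+r)$ and $I(r):=\int_{-r}^0w^*d\omega$. On $S_k$ we then have $z_k=w^*+y_{k+1}$, where

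$$y_{k+1}=\big(1-\kappa_k\lambda(r_k)\big)y_k-\kappa_kaI(r_k). \tag{21}$$

In each example, $|w_k|<2$ and $z_k>0$ throughout. So no point enters the support, and $S_{k+1}=S_k\cap\{w^*+y_{k+1}>s_k\}$.

**Example 1 (Strong convexity of $F$ gives no rate)** Let $a=0$, $\gamma_{k,0}=1$, and $x_0=w^*+\frac12$. Every trial step is accepted by Lemma 1, and $y_k=2^{-k-1}$. Given a strictly decreasing null sequence $(\epsilon_k)_{k\ge1}$ in $(0,1)$, choose $w^*$ with $w^*(-\epsilon_k)=1-2^{-k-1}$. Then $r_k=\epsilon_k$. Hence the measures in Definition 1 cannot be omitted.

**Example 2 (Infinitely many trial step-sizes give no rate)** Let $a=\frac18$ and $w^*=1+\omega/2$. Take a null sequence with $0<\epsilon_0\le0.1$ and $0.9\,\epsilon_k\le\epsilon_{k+1}\le\epsilon_k$. Such sequences can decay arbitrarily slowly.

Define $\gamma_{k,0}$ by $s(\gamma_{k,0})=1-\epsilon_{k+1}$. These trial steps are accepted by Lemma 1, and $\kappa_k\in[0.4,0.5]$. Start from $y_0=0$ and $r_0=2\epsilon_0$. We claim that

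$$-\epsilon_k/2\le y_k\le0,\qquad\epsilon_k\le r_k\le2\epsilon_k .$$

If this holds for $k$, then (21) gives $0\ge y_{k+1}\ge-0.3\,\epsilon_k-\epsilon_k/8\ge-\epsilon_{k+1}/2$. Therefore $r_{k+1}=\min\big(r_k,2(\epsilon_{k+1}+y_{k+1})\big)$ lies in $[\epsilon_{k+1},2\epsilon_{k+1}]$. This proves the claim. Of the hypotheses of Theorem 1, only the finiteness in Assumption 3 is violated.

**Example 3 (The order $1/k$ is attained)** Let $a=25$ and $w^*=1+\omega/400$. Let $\gamma_{k,0}$ cycle through $\frac5{151},\frac3{49},1$. The corresponding values of $\kappa$ are $\frac5{156},\frac3{52},\frac12$. We have $\lambda(r)=26+25r$, and we put

$$\hat y(r):=-\frac{25I(r)}{\lambda(r)}=-\frac{25}{26}r+O(r^2).$$

For fixed $r$, the step (21) multiplies $y_k-\hat y(r)$ by $1-\kappa_k\lambda(r)$. At $r=0$ the three factors are $\frac16$, $-\frac12$, and $-12$. Their product for small $r$ is $1-\frac{275}{312}r+O(r^2)$.

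Suppose that a cycle starts with a small $r_k=r>0$ and $y_k=r/400$. Then $y_k-\hat y(r)=c_0r+O(r^2)$, where $c_0=\frac1{400}+\frac{25}{26}$.

The first two trial steps have thresholds below $\frac12$, so they do not change the support. Such a step $d_i$ decreases $\phi$ by $\big(\kappa_i^{-1}-\lambda(r)/2\big)\|d_i\|^2$. It is therefore accepted if $\lambda(r)\le\frac3{2\kappa_i}+\frac12$, which holds for $r\le\frac1{50}$.

The third trial step has threshold $1$. It produces $r_{k+3}=400\,y_{k+3}$ with

$$r_{k+3}=r-c_1r^2+O(r^3),\qquad c_1=400\cdot\tfrac{275}{312}\,c_0>330. \tag{22}$$

On the removed interval, $|d_{k+2}|=1+O(r)$. On the remaining support, $d_{k+2}=\frac{13}{12}c_0r+O(r^2)$. For small $r$ it follows that $\|d_{k+2}\|^2\ge300r^2$ and $|\int_\Omega d_{k+2}\,d\omega|\le2r$. Thus

$$\frac a2\Big(\int_\Omega d_{k+2}\,d\omega\Big)^2\le50r^2\le\frac14\|d_{k+2}\|^2,$$

and Lemma 1 shows that this step is accepted too.

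The next cycle starts in the same configuration with a smaller $r>0$. If $r_0$ is small and $y_0=r_0/400$, then (22) gives $c/k\le r_k\le C/k$. Direct computation shows that $\|x_k-x^*\|^2=r_k+O(r_k^2)$ and $\phi(x_k)-\phi(x^*)=\frac12r_k+O(r_k^2)$. All hypotheses of Theorem 1, part 2, hold, and each term of $\mathrm{err}_k$ has the exact order $1/k$. In particular, part 3 fails without a condition on the step-sizes.

*Remark 3* In Example 3, the points $\chi_{(-r,1)}(w^*+\hat y(r))$ are $\frac3{49}$-stationary for small $r>0$. Hence they are critical points of $\phi$. They converge to $x^*$ as $r\to0$, and their objective values are $\phi(x^*)+\frac r2+O(r^2)$. So $\phi$ satisfies no Kurdyka–Łojasiewicz inequality at $x^*$.

## References

1. Azmi, B., Bernreuther, M.: On the forward–backward method with nonmonotone linesearch for infinite-dimensional nonsmooth nonconvex problems. Comput. Optim. Appl. **91**, 1263–1308 (2025)
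2. Blumensath, T., Davies, M.E.: Iterative thresholding for sparse approximations. J. Fourier Anal. Appl. **14**, 629–654 (2008)
3. Casas, E., Wachsmuth, D.: First and second order conditions for optimal control problems with an $L^0$ term in the cost functional. SIAM J. Control Optim. **58**(6), 3486–3507 (2020)
4. Casas, E., Wachsmuth, D., Wachsmuth, G.: Sufficient second-order conditions for bang-bang control problems. SIAM J. Control Optim. **55**(5), 3066–3090 (2017)
5. Christof, C., Wachsmuth, G.: No-gap second-order conditions via a directional curvature functional. SIAM J. Optim. **28**(3), 2097–2130 (2018)
6. De Marchi, A.: Proximal gradient methods beyond monotony. J. Nonsmooth Anal. Optim. **4**, Paper No. 10290 (2023)
7. Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J. Optim. Theory Appl. **165**(3), 874–900 (2015)
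8. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, Berlin (2001)
9. Jia, X., Kanzow, C., Mehlitz, P.: Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions. SIAM J. Optim. **33**(4), 3038–3056 (2023)
10. Kanzow, C., Wachsmuth, D.: Non-monotone proximal gradient methods in infinite-dimensional spaces with applications to non-smooth optimal control problems. Preprint, University of Würzburg
11. Kunisch, K., Walter, D.: On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217
12. Lu, Z.: Iterative hard thresholding methods for $l_0$ regularized convex cone programming. Math. Program. **147**, 125–154 (2014)
13. Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM J. Sci. Statist. Comput. **4**(3), 553–572 (1983)
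14. Natemeyer, C., Wachsmuth, D.: A proximal gradient method for control problems with non-smooth and non-convex control cost. Comput. Optim. Appl. **80**(2), 639–677 (2021)
15. Wachsmuth, D.: Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost. SIAM J. Control Optim. **57**(2), 854–879 (2019)
16. Wachsmuth, D.: A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost. arXiv:2211.12246
17. Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. **14**(4), 1043–1056 (2004)
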